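# A Short Proof of the Convergence Rate of the Trans-Nodewise Precision Matrix Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trans-Nodewise estimator combines a target sample with several source samples to estimate a sparse precision matrix. This paper gives a short proof of its rate of convergence in the matrix $L_1$ norm, for every amenable penalty and every stationary point. The proof sums one scalar inequality over the coordinates. It needs no cone condition, no intermediate $\ell_2$ bound and no comparison of similarity measures, and it removes one hypothesis and the discrepancy term from the original theorem. That theorem also asserts a spectral norm bound, by an argument that presumes symmetry. We prove this bound for a symmetrized estimator and show by an example that it is false for the unsymmetrized one.

**Keywords:** Nodewise regression, Nonconvex penalty, Transfer learning

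**Mathematics Subject Classification (2020):** 62H12, 62F12, 62J07

## 1 Introduction

Each column of a precision matrix is determined by the regression of one variable on the others. A sparse precision matrix can therefore be estimated by a collection of sparse regressions (Meinshausen and Bühlmann, 2006; Yuan, 2010; Sun and Zhang, 2013). When related datasets are available, one may hope to borrow strength from them. Li et al. (2023) did so by constrained $\ell_1$ minimization, and Zhao et al. (2024) by penalized likelihood. For linear regression, Liu (2024) penalized the target coefficients and the source-target contrasts in a single least-squares problem.

The manuscript *Transfer Learning for Precision Matrix Estimation via Nodewise Regression*, cited below as TN, applies Liu's procedure at every node. Its Theorem 1 states that, with probability $1-O(p^{-1})$,

$$\|\widehat\Omega-\Omega\|_1\lesssim M_0\big(s^{1/2}+C_1\|\Omega\|_1+C_2M_0\big)\sqrt{\frac{s\log p}{N}}+M_0M^{1/2}(sh)^{1/2}\Big(\frac{\log p}{N}\Big)^{1/4}. \tag{1}$$

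Here $\Omega$ is the $p\times p$ target precision matrix, $s$ is its sparsity, $N$ is the total sample size and $h$ is the source-target discrepancy. The number $M_0$ bounds the eigenvalues, and $M$ compares two measures of discrepancy.

TN derive (1) from six lemmas. The central one follows Loh and Wainwright (2015). It passes from derivatives of the penalty to its values, uses subadditivity to reach a cone-type inequality, bounds the $\ell_2$ error, and converts that bound to $\ell_1$. Takbiri (2026, Theorem 3) gives a compact version of the cone argument for another model. That version requires the curvature of the loss to exceed the concavity of the penalty, whereas TN require only three quarters of this.

The present proof keeps the derivative of the penalty and treats each coordinate separately. Let $\alpha$ be the curvature of the loss and $\mu$ the slope of the penalty at zero. If a coefficient $b$ is estimated with error $t$, and $g$ is the derivative of the penalty at the estimate, then

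$$\alpha t^2+gt\ \ge\ \frac{3\mu}{4}|t|-\frac{\mu^2}{\alpha}\mathbf 1\{b\ne0\}. \tag{2}$$

At a stationary point, the left sides add up to at most $\mu/2$ times the $\ell_1$ error. Summing (2) thus bounds that error directly, and one identity transfers the bound to the matrix:

$$\|\widehat\Omega-\Omega\|_1\lesssim M_0\big(s^{1/2}+\|\Omega\|_1\big)\sqrt{\frac{s\log p}{N}}. \tag{3}$$

This implies (1). The only outside result used in the proof is Bernstein's inequality.

Several ingredients come from earlier work. Testing stationarity against the true parameter, and bounding the derivative of the penalty by $\mu$, are as in Loh and Wainwright (2015). Zhang (2010) and Feng and Zhang (2019) analyze concave penalties through their derivatives. Finishing an $\ell_1$ bound with Young's inequality is standard for norm penalties (Bühlmann and van de Geer, 2011, Chapter 6; Elsener and van de Geer, 2019). The use of Bernstein's inequality, the rescaling of the curvature assumption and the constant $\kappa_K$ below are taken from TN. The simplification lies in the coordinatewise inequality (2), together with direct treatments of the stacked design and of the matrix columns.

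Section 2 describes the estimator and states the results. Section 3 contains concluding remarks, and the proofs are in the Appendix.

**Notation:** The index $k=0$ refers to the target, and $k=1,\dots,K$ to the sources. We take $K\ge1$ and $p\ge2$. The sample sizes are $n_k$, with $N=\sum_{k=0}^Kn_k$, and $\rho=\sqrt{\log p/N}$. For a matrix $A$, $A_j$ is its $j$th column, $\|A\|_1=\max_j\|A_j\|_1$, and $\|A\|_2$ is the spectral norm. A subscript $-j$ deletes the index $j$. The sub-exponential norm is $\|Z\|_{\psi_1}=\inf\{t>0:\mathrm Ee^{|Z|/t}\le2\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.

## 2 The Estimator and its Sampling Properties

### 2.1 Statistical setting and models

In domain $k$ we observe $n_k$ copies of a centered vector $x^{(k)}=(X_1^{(k)},\dots,X_p^{(k)})^\top$ with covariance $\Sigma^{(k)}$ and precision matrix $\Omega^{(k)}$. They form the rows of $\mathbf X^{(k)}$. Write $\Omega=\Omega^{(0)}$ and $\tau_j=1/\Omega_{jj}$. The nodewise coefficients, errors and contrasts are

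$$\beta_j^{(k)}=-\frac{\Omega^{(k)}_{-j,j}}{\Omega^{(k)}_{jj}},\qquad \varepsilon_j^{(k)}=X_j^{(k)}-(x_{-j}^{(k)})^\top\beta_j^{(k)},\qquad \delta_j^{(k)}=\beta_j^{(k)}-\beta_j^{(0)}.$$

Since $\Sigma^{(k)}\Omega^{(k)}=I$, we have $\mathrm E\big[X_l^{(k)}\varepsilon_j^{(k)}\big]=0$ for $l\ne j$.

The parameter space $\mathbb G(s,h)$ is defined by the requirements that, for all $j$ and $k$,

$$\|\Omega_j\|_0\le s,\qquad\|\Omega_j^{(k)}-\Omega_j\|_0\le Cs,\qquad\|\Omega^{(k)}-\Omega\|_1\le h.$$

An entry of $\delta_j^{(k)}$ vanishes wherever both $\Omega_j$ and $\Omega_j^{(k)}-\Omega_j$ vanish. Hence the vector

$$b_j=(\delta_j^{(1)},\dots,\delta_j^{(K)},\beta_j^{(0)})\in\mathbb R^{p_b},\qquad p_b=(K+1)(p-1),$$

has at most $s_b=(1+K+CK)s$ nonzero entries.

### 2.2 Estimation procedure and theoretical properties

For a given node $j$, let $y$ stack the responses $\mathbf X_j^{(0)},\dots,\mathbf X_j^{(K)}$. Define the stacked design $\mathbf X$ by

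$$\mathbf X(u_1,\dots,u_K,v)=\big(\mathbf X_{-j}^{(k)}w_k\big)_{k=0}^K,\qquad w_0=v,\quad w_k=u_k+v\quad(k\ge1). \tag{4}$$

Then $y=\mathbf Xb_j+\varepsilon$, where $\varepsilon$ stacks the nodewise errors. Let $\widehat b_j$ be any stationary point of

$$\frac1{2N}\|y-\mathbf Xb\|_2^2+\sum_{l=1}^{p_b}p_\lambda(b_l). \tag{5}$$

As in Loh and Wainwright (2015), this means that

$$\big\langle g-N^{-1}\mathbf X^\top(y-\mathbf X\widehat b_j),\ b-\widehat b_j\big\rangle\ge0\quad\text{for all }b, \tag{6}$$

for some $g$ with $g_l\in\partial p_\lambda(\widehat b_{jl})$. Here $\partial p_\lambda(x)=\{p_\lambda'(x)\}$ for $x\neq0$, and $\partial p_\lambda(0)=[-p_\lambda'(0+),p_\lambda'(0+)]$.

Let $\widehat\beta_j$ be the last block of $\widehat b_j$. The Trans-Nodewise estimator with the global variance estimator is

$$\widehat\tau_j=\frac{\|y-\mathbf X\widehat b_j\|_2^2}{N-\|\widehat b_j\|_0},\qquad\widehat\Omega_{jj}=\frac1{\widehat\tau_j},\qquad\widehat\Omega_{-j,j}=-\frac{\widehat\beta_j}{\widehat\tau_j}.$$

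The assumptions are those of TN. Their tolerance parameters $\tau_k$ are renamed $\gamma_k$.

**Assumption 1.** *The observations are independent and sub-Gaussian, and identically distributed within each domain. As in TN (proof of Lemma 4), this is understood uniformly, so that $\|X_l^{(k)}\varepsilon_j^{(k)}\|_{\psi_1}\le B$ for a constant $B$, all $k$ and all $l\ne j$.*

**Assumption 2.** *The eigenvalues of every $\Omega^{(k)}$ lie in $[1/M_0,M_0]$. The number $M_0$ may depend on $p$ and the sample sizes.*

**Assumption 3.** *There are $\nu_k,\gamma_k>0$ such that, for $0\le k\le K$ and $\|w\|_1\ge1$,*

$$\frac1{n_k}\|\mathbf X^{(k)}w\|_2^2\ge\nu_k\|w\|_2^2-\gamma_k\sqrt{\frac{\log p}{n_k}}\,\|w\|_1 .$$

**Assumption 4.** *The penalty is amenable with constants $L>0$ and $\zeta\ge0$. That is, (i) it is even and vanishes at zero; (ii) on the positive half-line, $p_\lambda(x)$ is nondecreasing and $p_\lambda(x)/x$ is nonincreasing; (iii) it is differentiable away from zero, with $p_\lambda'(0+)=\lambda L$; and (iv) $p_\lambda(x)+\zeta x^2/2$ is convex.*

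**Assumption 5.** *Put $\nu_{\min}=\min_k\nu_kn_k/N$, $\kappa_K=2/(K+2+\sqrt{K^2+4K})$ and $\alpha=\kappa_K\nu_{\min}$. There are constants $K_0$ and $a_0>0$ with $K\le K_0$ and $2\alpha-3\zeta/2\ge a_0$.*

For a constant $c>0$, and with $n_{\max}=\max_{k\ge1}n_k$, set

$$\mu=\lambda L,\qquad\eta=c\sqrt{\frac{s_b\log p_b}{N}},\qquad r_N=(K+1)\big(\max_k\gamma_k\big)\frac{\sqrt{n_{\max}\log p}+\sqrt{n_0\log p}}{N}.$$

**Theorem 1.** *Let Assumptions 1, 2, 4 and 5 hold, with parameters in $\mathbb G(s,h)$. Suppose that $M_0\eta\le1/2$ and $\mu/2\ge c_\varepsilon\rho+r_N$, where $c_\varepsilon$ is a sufficiently large constant depending only on $B$ and $c$. Then the following hold on an event $\mathcal E$ of probability at least $1-2(K+1)/p$.*

*(a) Under Assumption 3, for every $j$, every stationary point satisfies $\|\widehat b_j-b_j\|_1\le4\mu s_b/\alpha$.*

*(b) If also $\max_j|\widehat\tau_j-\tau_j|\le\eta$, then*

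$$\|\widehat\Omega-\Omega\|_1\le2M_0\Big(\frac{4\mu s_b}{\alpha}+\eta\|\Omega\|_1\Big). \tag{7}$$

*In particular, for $\lambda\asymp\rho$, the bounds (3) and (1) hold uniformly over $\mathbb G(s,h)$.*

*(c) If $\widetilde\Omega$ is a symmetric matrix nearest to $\widehat\Omega$ in the matrix $L_1$ norm, then*

$$\|\widetilde\Omega-\Omega\|_2\le\|\widetilde\Omega-\Omega\|_1\le2\|\widehat\Omega-\Omega\|_1 .$$

Every hypothesis here, including the one on $\widehat\tau_j$, is a hypothesis of Theorem 1 of TN, whose proof also takes $c_\varepsilon$ sufficiently large. TN further assume the conditions of their Lemma 1, which define $M$. These are not needed.

### 2.3 Symmetrization issues

Theorem 1 of TN ends with the assertion that $\|\widehat\Omega-\Omega\|_2\le\|\widehat\Omega-\Omega\|_1$, so that (1) also holds in the spectral norm. The reason given is that this inequality holds for symmetric matrices. When $\widehat\Omega$ is symmetric, $\widetilde\Omega=\widehat\Omega$ and part (c) contains the assertion. In general, part (c) gives the rate after the symmetrization of Yuan (2010), which is a linear program and is also used by Sun and Zhang (2013).

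For the unsymmetrized estimator the assertion is false, even up to a constant. Averaging with the transpose, as TN do in practice, does not repair it.

**Proposition 1.** *There is a sequence of Gaussian problems with $K=1$, $\Omega^{(1)}=\Omega$, $M_0=2$, $s\to\infty$ and the Lasso penalty with $\lambda\asymp\rho$, for which the following is true. With probability tending to one, all hypotheses of Theorem 1 hold and*

$$\|\widehat\Omega-\Omega\|_2\ \ge\ \big\|\tfrac12(\widehat\Omega+\widehat\Omega^\top)-\Omega\big\|_2\ \gtrsim\ s^{3/2}\rho .$$

In this example $h=0$, the additional conditions of TN hold with $M=M_0$, and $\|\Omega\|_1\le2\sqrt s$. The right side of (1) is therefore of order $s\rho$. The proposition plays no part in the proof of Theorem 1.

## 3 Discussion

The discrepancy $h$ disappears because the contrasts are sparse on $\mathbb G(s,h)$. A regression bound free of $h$ could also be extracted from displays (32) and (33) of TN. Differences between the domains still matter for the hypothesis on $\widehat\tau_j$. The proof uses nothing about $\widehat\tau_j$ beyond that hypothesis, with $c\rho\le\eta\le1/(2M_0)$. Taking $\eta=c\sqrt{s\log p/n_0}$ in (7) therefore also gives the $L_1$ bound in Theorem 2 of TN, which concerns the local variance estimator.

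The $\ell_1$ bound in Theorem 1 of Loh and Wainwright (2015) has $4\alpha-3\zeta$ in its denominator. The bound in part (a) stays finite as this quantity tends to zero.

Finally, Assumption 3 is stronger than it looks. Scaling $w$ to infinity shows that it forces $n_k\ge p$. The proof below does not exploit this, since it uses the curvature inequality only at $K+1$ error vectors per node. If (5) is restricted to an $\ell_1$ ball of radius $R$ containing $b_j$, the same proof needs that inequality only for $\|w\|_1\le2R$.

## References

Anonymous (TN). Transfer learning for precision matrix estimation via nodewise regression. Manuscript.

Peter Bühlmann and Sara van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

Andreas Elsener and Sara van de Geer. Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. *IEEE Transactions on Information Theory*, 65, 2019. arXiv:1802.09733.

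Long Feng and Cun-Hui Zhang. Sorted concave penalized regression. *The Annals of Statistics*, 47, 2019. arXiv:1712.09941.

Sai Li, T. Tony Cai, and Hongzhe Li. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *Journal of the American Statistical Association*, 118, 2023. arXiv:2010.11037.

Shuo Shuo Liu. Unified transfer learning in high-dimensional linear regression. *Proceedings of Machine Learning Research*, 238:1036–1044, 2024.

Po-Ling Loh and Martin J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

Nicolai Meinshausen and Peter Bühlmann. High-dimensional graphs and variable selection with the Lasso. *The Annals of Statistics*, 34:1436–1462, 2006.

Tingni Sun and Cun-Hui Zhang. Sparse matrix inversion with scaled Lasso. *Journal of Machine Learning Research*, 14, 2013. arXiv:1202.2723.

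Raziyeh Takbiri. Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618, 2026.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Ming Yuan. High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research*, 11:2261–2286, 2010.

Cun-Hui Zhang. Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38:894–942, 2010.

Boxin Zhao, Cong Ma, and Mladen Kolar. Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624, 2024.

Peng Zhao and Bin Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.

## Appendix: Technical Proofs

The proof of Theorem 1 needs one lemma.

**Lemma 1.** *Let Assumption 4 hold, and let $\alpha>0$ satisfy $\alpha\ge3\zeta/4$. Then (2) holds for all real $b,t$ and all $g\in\partial p_\lambda(b+t)$.*

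*Proof.* For $x>0$, conditions (i)–(iii) give $0\le p_\lambda'(x)\le p_\lambda(x)/x\le\mu$. By (iv), $p_\lambda'(x)+\zeta x$ is nondecreasing, so it is at least $\mu$.

If $b=0$, these facts and evenness give $gt\ge0$ and $gt\ge\mu|t|-\zeta t^2$. Hence

$$\alpha t^2+gt\ge\tfrac34(\zeta t^2+gt)\ge\tfrac34\mu|t|.$$

If $b\ne0$, add $gt\ge-\mu|t|$ to $\alpha t^2\ge2\mu|t|-\mu^2/\alpha$. □

**Proof of Theorem 1.**

*The event.* Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) states that a sum $S$ of at most $N$ independent centered variables, each with $\psi_1$ norm at most $B$, satisfies

$$\mathrm P(|S|>Nt)\le2\exp\{-c_0N\min(t^2/B^2,\,t/B)\}$$

for an absolute constant $c_0>0$. Each coordinate of $\mathbf X^\top\varepsilon$ is such a sum. Take $t=c_\varepsilon\rho$. Since $c\rho\le\eta\le1/2$, we have $N\rho\ge2cN\rho^2=2c\log p$. The probability is therefore at most $2p^{-3}$ once $c_\varepsilon$ is large in terms of $B$ and $c$. By a union bound over the $p$ nodes and $p_b$ coordinates, the event

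$$\mathcal E=\big\{\|\mathbf X^\top\varepsilon/N\|_\infty\le c_\varepsilon\rho\ \text{ at every node}\big\}$$

has probability at least $1-2(K+1)/p$.

*Curvature.* Fix $j$, write $\Delta=\widehat b_j-b_j=(u_1,\dots,u_K,v)$, and define $w_k$ as in (4). The number $\kappa=\kappa_K\in(0,1)$ solves $K\kappa=(1-\kappa)^2$. Convexity of the square gives $\|u_k\|_2^2=\|w_k-v\|_2^2\le\|w_k\|_2^2/\kappa+\|v\|_2^2/(1-\kappa)$. Hence

$$\kappa\|\Delta\|_2^2\le\sum_{k=1}^K\|w_k\|_2^2+\Big(\frac{K\kappa}{1-\kappa}+\kappa\Big)\|v\|_2^2=\sum_{k=0}^K\|w_k\|_2^2. \tag{8}$$

Assumption 3 extends to $0<\|w\|_1<1$: apply it to $w/\|w\|_1$ and use $\|w\|_1^2\le\|w\|_1$. Apply it to each $w_k$, with a zero inserted in position $j$. Since $\|w_k\|_1\le\|\Delta\|_1$,

$$\frac{\|\mathbf X\Delta\|_2^2}{N}\ge\sum_{k=0}^K\Big(\nu_{\min}\|w_k\|_2^2-\frac{\gamma_k\sqrt{n_k\log p}}{N}\|\Delta\|_1\Big)\ge\alpha\|\Delta\|_2^2-r_N\|\Delta\|_1. \tag{9}$$

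*Part (a).* Taking $b=b_j$ in (6) gives $\|\mathbf X\Delta\|_2^2/N+g^\top\Delta\le\varepsilon^\top\mathbf X\Delta/N$. On $\mathcal E$, the right side is at most $c_\varepsilon\rho\|\Delta\|_1$. Now sum (2) over the coordinates and use (9):

$$\frac{3\mu}4\|\Delta\|_1-\frac{\mu^2s_b}{\alpha}\ \le\ \alpha\|\Delta\|_2^2+g^\top\Delta\ \le\ (c_\varepsilon\rho+r_N)\|\Delta\|_1\ \le\ \frac\mu2\|\Delta\|_1 .$$

Thus $\|\Delta\|_1\le4\mu s_b/\alpha$.

*Part (b).* In the identity

$$\widehat\tau_j(\widehat\Omega_j-\Omega_j)=(\widehat\tau_j\widehat\Omega_j-\tau_j\Omega_j)+(\tau_j-\widehat\tau_j)\Omega_j,$$

the first term on the right has $\ell_1$ norm $\|\widehat\beta_j-\beta_j^{(0)}\|_1\le\|\Delta\|_1$. The second has $\ell_1$ norm at most $\eta\|\Omega\|_1$. Also $\widehat\tau_j\ge1/M_0-\eta\ge1/(2M_0)$. This proves (7). The rate (3) follows because $\alpha\ge a_0/2$, $s_b\lesssim s$ and $\log p_b\lesssim\log p$.

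*Part (c).* The spectral norm of the symmetric matrix $\widetilde\Omega-\Omega$ is its spectral radius, which is at most its $L_1$ norm. Since $\Omega$ is symmetric, $\|\widetilde\Omega-\widehat\Omega\|_1\le\|\Omega-\widehat\Omega\|_1$. The triangle inequality finishes the proof. □

It remains to give the counterexample. The Lasso selects an irrelevant variable that is too strongly correlated with the relevant ones (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). The construction makes many regressions select from the same small set of irrelevant variables, always with the same sign.

**Proof of Proposition 1.** Fix a large integer $d$ and put $\theta=1/d$. The constants in $O(\cdot)$ below are absolute. Let $m=3^r$ and $q=d^4m$, with $r\to\infty$. For each $m$, the sample size $N$ is taken sufficiently large.

*The model.* For $i,f\in\mathbb F_3^r$, let $H_{if}=\frac32\cos(2\pi\langle i,f\rangle/3)$. The entries of $H$ are $3/2$ or $-3/4$, and at least a third of the entries in each column equal $3/2$. Since $H$ is $3/2$ times the real part of a Fourier matrix, $\|H\|_2\le\frac32\sqrt m$.

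Define $p=3mq+m$ variables as follows, where $1\le l\le q$ and each $\xi$ is a new independent standard normal variable:

$$U_{fl}=\xi,\qquad V_{fl}=\frac\theta q\sum_{l'}U_{fl'}+\xi,\qquad T_{il}=\frac\theta{\sqrt m}\sum_fH_{if}U_{fl}+\xi,\qquad W_i=\frac\theta{\sqrt q}\sum_lT_{il}+\xi .$$

In vector form, $x=Ax+\xi$. The three blocks of $A$ have norms at most $\theta$, $3\theta/2$ and $\theta$. Hence $\Omega=(I-A)^\top(I-A)$ and $\Sigma=\Omega^{-1}$ are within $O(\theta)$ of $I$ in spectral norm, and $M_0=2$ is valid. An entry of $\Omega$ vanishes unless its two variables occur in a common equation, so we may take $s=4q$.

*The hypotheses.* Both domains have this distribution. Take $n_0=n_1=N/2$, $\nu_k=1/2$, $\gamma_k=c=C=1$ and $\lambda=(d^3c_\varepsilon+6)\rho$. Then $r_N\le3\rho$, so the condition on $\mu=\lambda$ holds. On $\mathcal E$, the vector $z=\mathbf X^\top\varepsilon/N$ satisfies $\|z\|_\infty\le\theta^3\lambda$ at every node.

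For fixed $m$ and $N\to\infty$, we have $\eta\to0$, and the sample covariance matrices converge in probability to $\Sigma$. With probability tending to one they dominate $I/2$. This gives Assumption 3 and, by (8), $\mathbf X^\top\mathbf X/N\succeq(\kappa_1/4)I$.

By Theorem 1(a), both $\Delta=\widehat b_j-b_j$ and $z$ are then of order $N^{-1/2}$ on $\mathcal E$. Expanding $\|\varepsilon-\mathbf X\Delta\|_2^2$ gives $\widehat\tau_j=\|\varepsilon\|_2^2/N+o_P(N^{-1/2})$ there. Since $\|\varepsilon\|_2^2/\tau_j$ is $\chi^2_N$, Bernstein's inequality and a union bound give $\max_j|\widehat\tau_j-\tau_j|=O(\rho)$ with probability $1-O(1/p)$ for large $N$. As $\eta\ge\sqrt s\,\rho$, the variance hypothesis holds for large $m$. We work on the intersection of these events.

*The regression at a node $j=V_{fl}$.* Let $e$ be the indicator vector of the variables $U_{f1},\dots,U_{fq}$. The variable $V_{fl}$ occurs in no equation but its own, so $b_j=(0,\theta e/q)$ and $\tau_j=1$. Let $w$ equal $1/2$ on those $W_i$ with $H_{if}=3/2$, and zero elsewhere.

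Put $\Sigma'=\Sigma_{-j,-j}$. The entries of $\Sigma'e$ are covariances with $\sum_{l'}U_{fl'}$. They equal $1$ on the $U_{fl'}$, $\theta$ on the remaining $V_{fl'}$, $\theta H_{if}/\sqrt m$ on the $T_{il'}$, $H_{if}$ on $W_i$, and zero elsewhere. Consequently $G=\Sigma'e-w$ equals $1$ on the support of $e+w$, and its other entries have absolute value at most $3/4$.

Consider the trial point $b^\circ=b_j+\lambda(0,w-e)$. For large $N$ we have $\lambda<\theta/q$. The support $J$ of $b^\circ$ is then the support of $e+w$ in the target block, $|J|\le2q$, and $b^\circ$ is positive on $J$. Moreover,

$$\frac{\mathbf X^\top\mathbf X}N\to\begin{pmatrix}\Sigma'/2&\Sigma'/2\\ \Sigma'/2&\Sigma'\end{pmatrix}\ \text{in probability},\qquad\Sigma'(w-e)=-G+(\Sigma'-I)w .$$

So, with probability tending to one as $N\to\infty$, at all these nodes the gradient of the loss at $b^\circ$ is

$$-\lambda(G/2,G)-z+R,\qquad\|R\|_2=O(\theta\lambda\sqrt m).$$

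Because $\|z\|_\infty\le\lambda/4$, the vector $\lambda(G/2,G)+z_{J^c}$ is a subgradient of $\lambda\|\cdot\|_1$ at $b^\circ$. The objective (5) therefore has the subgradient $R-z_J$ at $b^\circ$, where

$$\|z_J\|_2\le\sqrt{2q}\,\theta^3\lambda=\theta\lambda\sqrt{2m}.$$

The objective is $(\kappa_1/4)$-strongly convex, so $\|\widehat b_j-b^\circ\|_2=O(\theta\lambda\sqrt m)$. By the Cauchy–Schwarz inequality, the $W$-coordinates of $\widehat\beta_j$ sum to at least $\lambda m/6-O(\theta\lambda m)$. This is at least $\lambda m/7$ if $d$ is large enough.

*The spectral norm.* Let $D=\widehat\Omega-\Omega$, and let $\mathbf 1_V$ and $\mathbf 1_W$ be the indicator vectors of the $mq$ variables $V_{fl}$ and the $m$ variables $W_i$. The $(W,V)$ block of $\Omega$ is zero, and $\widehat\tau_j\le8/7$ at the $V$-nodes for large $N$. Hence

$$\mathbf 1_W^\top D\,\mathbf 1_V\le-\lambda m^2q/8 .$$

By (7), $|\mathbf 1_W^\top D^\top\mathbf 1_V|\le m\|D\|_1=O(\lambda mq)$, which is negligible in comparison as $m\to\infty$. Dividing by $\|\mathbf 1_W\|_2\|\mathbf 1_V\|_2=m\sqrt q$ gives

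$$\|D\|_2\ge\big\|\tfrac12(D+D^\top)\big\|_2\gtrsim\lambda m\sqrt q\asymp s^{3/2}\rho,$$

since $d$ is fixed. □
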